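# Asynchronous Distributed Automata Need No Cycles: Message Delays Can Impose a Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed automata are finite-state machines that run at the nodes of an anonymous directed network. Reiter (2017a) showed that they capture the least-fixpoint fragment of the modal μ-calculus under two restrictions. The first is *asynchrony*: acceptance does not depend on the timing of the run. The second is *quasi-acyclicity*: a node never returns to a state it has left. He asked whether the second restriction is needed, and whether the first is decidable. We answer both questions. We prove that **every asynchronous automaton is equivalent to a quasi-acyclic asynchronous one**. This remains true if the automaton tolerates only lossless timings, and if nodes have unbounded memory, provided that the message alphabet is finite. We also show that asynchrony is undecidable in general and decidable for quasi-acyclic automata. The main argument adapts the cache profiles that Henry, Rizvi-Martel and Hahn (2026) use to bound the height of transformers.

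## 1 Introduction

Modal logic describes what anonymous message passing can compute. Constant-time algorithms correspond to modal formulas (Hella et al., 2015). Finite-state algorithms and recurrent graph neural networks correspond to recursive extensions of modal logic (Kuusisto, 2013; Ahvonen et al., 2024). These results assume that all nodes share a clock.

Reiter (2017a) removed the clock. He proved that automata which are both asynchronous and quasi-acyclic recognize exactly the properties definable by least fixpoints. Quasi-acyclicity is essential to his proof, which introduces a fixpoint variable for each sequence of states that a node can traverse. An automaton with cycles has infinitely many such sequences, and it can use the queues on its edges as unbounded storage. This left two questions (Reiter, 2017a,b):

> *Does asynchrony entail quasi-acyclicity, up to equivalence?*
>
> *Can one decide whether a given automaton is asynchronous?*

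Our starting point comes from the theory of transformers. Henry et al. (2026) exploit the fact that a fixed-precision transformer sees its input through a cache from which nothing is removed. The profile of this cache changes only a bounded number of times, however long the input is. A distributed automaton has no such cache, but we show that *the scheduler can impose one*. By duplicating a sender and delaying its copies, the scheduler makes the receiver see only a short profile of the sender's infinite message stream. An asynchronous automaton must still give the right answer, so nothing beyond that profile can matter.

## 2 Background

### 2.1 Distributed algorithms

Fix a finite set $\Sigma$ of labels. A *network* $(G,v)$ is a finite digraph $G=(V,E,\lambda)$ with labeling $\lambda:V\to\Sigma$, together with a node $v$ called its *point*. Loops are allowed. If $uv\in E$, then $u$ is a *predecessor* of $v$. A *property* is a class of networks.

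**Definition 2.1.** An *algorithm* $\mathcal A$ consists of a set $Q$ of states, a finite set $M$ of messages, accepting states $F\subseteq Q$, and maps
$$\iota:\Sigma\to Q,\qquad \mathrm{out}:Q\to M,\qquad \delta:Q\times 2^M\to Q.$$
It is a *distributed automaton* if $Q=M$ and $\mathrm{out}$ is the identity. The *height* of an automaton is the supremum of the number of state changes along a sequence of $\delta$-transitions. The automaton is *quasi-acyclic* if its height is finite.

Automata are Reiter's model. In an algorithm, $Q$ may be infinite and $\delta$ need not be computable. We write $m=|M|$.

A node $u$ starts in state $\iota(\lambda(u))$. Each edge $uv$ carries a queue, which initially holds the message of that state. A *timing* selects active nodes and edges at each step $t=1,2,\dots$, and selects every node and edge infinitely often. A step has three consecutive parts.

1. Each active node replaces its state $q$ by $\delta(q,S)$, where $S$ is the set of messages at the fronts of its incoming queues.
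2. Each node whose message has changed appends the new message to its outgoing queues.
3. Each active edge whose queue has at least two entries drops the front entry.

A timing is *lossless* if $v$ is active whenever an edge $uv$ is. It is *synchronous* if everything is always active. A run *accepts* if the point visits $F$. We write $P(\mathcal A)$ for the property accepted under the synchronous timing, and call algorithms *equivalent* if they have the same property.

**Definition 2.2.** An algorithm is *asynchronous* if, on each network, all timings give the same verdict. It is *lossless-asynchronous* if all lossless timings do.

The second requirement is weaker than the first.

### 2.2 Logical framework

A *μ-system* is a finite list of equations $X_i=\varphi_i$. The right sides are built from variables, label tests, negated label tests, conjunction and disjunction. They may also use $\Diamond$ ("at some predecessor") and $\Box$ ("at every predecessor"). We assume that modalities are not nested, which extra variables can always ensure. The system defines the networks whose point lies in $X_0$ in the least solution. This is Reiter's *backward μ-fragment*.

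**Proposition 2.1 (Reiter, 2017a).** *A μ-system with $h$ variables defines the property of an asynchronous automaton of height at most $h$, which can be computed from the system.*

Let $\sim_0$ relate all networks. Let $(G,v)\sim_{n+1}(G',v')$ if the points have the same label and their predecessors realize the same set of $\sim_n$-classes. Write $\sim$ for the intersection of these relations. A property $P$ is *open* if for each $H\in P$ there is an $n$ such that every $H'\sim_n H$ lies in $P$. Open properties are invariant under $\sim$.

Every $P(\mathcal A)$ is open, because the state of the point after $n$ synchronous steps depends only on its $\sim_{n+1}$-class.

## 3 Bounded Summaries of Unbounded Runs

We first show what delays can hide in one message stream (Section 3.1). We then apply this to networks (Section 3.2).

### 3.1 Caches from delays

Let $x=x_0x_1\cdots$ be an infinite word over $M$, and set
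$$\mathrm{Past}_i=\{x_j:j\le i\},\qquad \mathrm{Fut}_i=\{x_j:j\ge i\}.$$
The sets $\mathrm{Past}_i$ increase to $\mathrm{Fut}_0$. The sets $\mathrm{Fut}_i$ then decrease to the set of *recurrent* letters, those occurring infinitely often. The *profile* of $x$ is this increasing and then decreasing list, with consecutive repetitions removed. For example, $ababcb(cd)^\omega$ has profile
$$\{a\},\ \{a,b\},\ \{a,b,c\},\ \{a,b,c,d\},\ \{b,c,d\},\ \{c,d\}.$$
A profile is determined by the order of first occurrences and the order of last occurrences. Hence there are at most $(m+1)^{2m}$ profiles.

A *reader* is an unbounded function $p:\mathbb N\to\mathbb N$ with $p(0)=0$ and $p(t+1)-p(t)\in\{0,1\}$. At time $t$, a family of readers *displays* the set of their letters $x_{p(t)}$.

> **Lemma 3.1 (Imposing a Cache).** Let $x$ have profile $S_1,\dots,S_\ell$. For every sufficiently large $D$, some family of at most $2m$ readers displays each of $S_1,\dots,S_{\ell-1}$ in turn for exactly $D$ time units, and then displays $S_\ell$ forever.

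The proof is in Appendix B.1. Each letter has two readers. One waits at an occurrence of the letter and keeps it visible, while the other travels through letters that are already visible. Every reader traverses all of $x$, so no message is lost. Even so, the displayed set changes at most $2m-2$ times.

### 3.2 Extension to networks

Let $a[H_1,\dots,H_d]$ be the disjoint union of the networks $H_i$, with a new point labeled $a$ that receives an edge from each old point. A *context* is either a hole or an expression $a[K,H_1,\dots,H_d]$, where $K$ is a context. For a property $P$, set
$$H\approx_P H'\quad\text{if}\quad K[H]\in P\iff K[H']\in P\ \text{ for every context }K.$$
The *index* of $P$ is the number of $\approx_P$-classes.

> **Lemma 3.2 (Finite Index).** Let $\mathcal A$ be an algorithm with $m$ messages.
> 1. If $\mathcal A$ is lossless-asynchronous, then $P(\mathcal A)$ has index at most $2(m+1)^{2m}$.
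> 2. If $\mathcal A$ is asynchronous, then $P(\mathcal A)$ has index at most $2m$.

For the first bound, we put several copies of $H$ into the hole, which leaves the synchronous verdict unchanged. Their outgoing edges act as readers, so the context sees only a profile. For the second bound, the scheduler hides everything except one recurrent message. Appendix B.2 gives the timings.

## 4 Joining Finite Index and Openness

### 4.1 From index to height

Lemma 3.2 does not yet give an automaton. A profile depends on last occurrences, which a node cannot recognize when they happen. We therefore let each node record which classes it has *ruled out* for its own network. This record only grows.

> **Proposition 4.1 (Elimination of Classes).** An open property of finite index $N$ is defined by a μ-system with $N+1$ variables.

A node accepts when it has ruled out every rejecting class. Openness ensures that this happens on each network in the property. The equations are given in Appendix C.1.

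### 4.2 Main Result: Asynchrony Entails Quasi-Acyclicity

> **Theorem 4.1.** The following are equivalent for a property $P$.
> 1. $P=P(\mathcal A)$ for a lossless-asynchronous algorithm $\mathcal A$.
> 2. $P$ is open and has finite index.
> 3. $P$ is defined by a μ-system.
> 4. $P=P(\mathcal B)$ for a quasi-acyclic asynchronous automaton $\mathcal B$.
> 5. $P$ is open and definable in monadic second-order logic (MSO).
>
> If $\mathcal A$ has $m$ messages, then $\mathcal B$ can be chosen of height at most $2(m+1)^{2m}+1$. If $\mathcal A$ is asynchronous, height $2m+1$ suffices. If $\mathcal A$ is an automaton, an equivalent μ-system and quasi-acyclic asynchronous automaton can be computed from it.

We assemble the proof in Appendix C.2. The linear height bound is optimal up to a constant factor (Appendix C.3).

**Takeaway: unbounded communication and memory do not help.** An asynchronous algorithm may send infinitely many messages and use any amount of local memory. It always has a finite-state equivalent in which each edge carries a constant number of messages in total. The theorem also shows that a synchronous automaton has an asynchronous equivalent exactly when its property is MSO-definable. Finally, emptiness, inclusion and equivalence are decidable for lossless-asynchronous automata, since they reduce to μ-calculus satisfiability.

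### 4.3 Deciding Asynchrony

The translation in Theorem 4.1 assumes that its input tolerates delays. Whether this assumption can be checked depends on the presence of cycles.

> **Theorem 4.2.**
> 1. It is undecidable whether a distributed automaton is asynchronous. The same holds for lossless asynchrony.
> 2. Both questions are decidable for quasi-acyclic automata.

For the first part, we build an automaton that accepts upon any irregularity in its input. It has a rejecting run exactly when a given tile set tiles the plane periodically. For the second part, bounded height lets us describe a run by finitely many annotations on nodes and edges. The existence of two conflicting annotations is a μ-calculus satisfiability question. Both proofs are in Appendix D.

### 4.4 Extension with Counting

In a *$k$-counting* algorithm, $\delta$ reads the multiset of front messages, with multiplicities capped at $k$. The case $k=1$ is Definition 2.1. For $k\ge2$, a receiver can notice that a sender has been duplicated, and the two forms of asynchrony separate.

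> **Theorem 4.3.**
> 1. Every asynchronous $k$-counting algorithm with $m$ messages is equivalent to an asynchronous $2mk$-counting automaton of height at most $2m$.
> 2. Some lossless-asynchronous $2$-counting automaton is equivalent to no quasi-acyclic lossless-asynchronous counting automaton.

Thus cycles can be removed in exactly three of the four models given by sets or counting and by arbitrary or lossless timings. The proof is in Appendix E.

## 5 Discussion

The closest result is the **characterization of Reiter (2017a)**, which equates μ-systems with quasi-acyclic automata under either form of asynchrony. Theorem 4.1 removes both quasi-acyclicity and finiteness of the state set. His proof already duplicates predecessors in order to present several histories at once. Lemma 3.1 uses duplicates to conceal an infinite history. We know of no earlier answer to either of his two questions.

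The **bounded profile** is adapted from Henry et al. (2026), who build on the connection between transformers and partially ordered automata found by Li and Cotterell (2025). The increasing half of our profile is their past profile for the tests "letter $c$ has occurred". We add a decreasing half because every queue must eventually advance. Ordering letters by last occurrence is familiar from the latest appearance record (Gurevich and Harrington, 1982).

Proposition 4.1 is a network analogue of the classical fact that open ω-languages with finitely many residuals are regular (see Staiger, 1983). Ahvonen et al. (2024) use a related analysis of finite prefixes of trees to translate MSO-definable recurrent graph neural networks into a synchronous rule language. The new step here is that asynchrony alone supplies the finite index. Our conclusion also resembles the CALM theorem of Ameloot et al. (2013), which derives monotonicity from coordination-freeness in a different model.

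Our results concern acceptance by visiting a state. Acceptance by eventual stabilization need not give an open property, and we do not characterize it. We also leave open the optimal height in the lossless case and the exact complexity in Theorem 4.2(2).

## 6 Conclusion

A scheduler can reduce any stream over a finite message alphabet to a profile with boundedly many changes. As a result, asynchronous distributed automata capture exactly the backward μ-fragment, with no restriction on their state diagrams. Asynchrony is undecidable, but every asynchronous automaton has an equivalent in a class where it is decidable.

## A FAQ

1. *Why can the nodes not simulate a clock?*

   Finite-state synchronizers exist on undirected networks (Emek and Wattenhofer, 2013). They make a sender wait for its receivers. In a directed network, a sender may never hear from them.

2. *Is the finite message alphabet needed?*

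   Yes. With infinitely many messages, a node that knows the $\sim_n$-classes of all its predecessors can announce its own $\sim_{n+1}$-class. This recognizes every open property asynchronously.

3. *Which outside results do the proofs use?*

   - The modal μ-calculus, with any finite number of modalities, has decidable satisfiability, and every satisfiable formula has a finite model (Kozen, 1988; Streett and Emerson, 1989).
   - MSO-equivalence of a fixed quantifier rank has finitely many classes. It is preserved by disjoint unions and quantifier-free redefinitions of relations (see Makowsky, 2004).
   - A finite set of Wang tiles is *NW-deterministic* if at most one tile fits any given left and upper neighbors. It is undecidable whether such a set has a doubly periodic tiling of the plane (Mazoyer and Rapaport, 1999). We also use the standard fact that a tile set having a tiling with a nonzero period has a doubly periodic tiling.

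## B Bounded Summaries

### B.1 Proof of Lemma 3.1

Choose $r$ such that only recurrent letters occur at positions $\ge r$. For each letter $c$ of $x$, let $\alpha_c$ be its first position. If $c$ is not recurrent, let $\beta_c$ be its last position. If $c$ is recurrent, let $\beta_c\ge r$ be any position of $c$. Assign two readers to $c$, and move the readers in four phases.

*Phase 1.* For $i=0,1,\dots,\max_c\alpha_c$, both readers of $c$ are at $\min(i,\alpha_c)$. The displayed set is $\mathrm{Past}_i$.

*Phase 2.* The first reader of each $c$ walks to $\beta_c$ while all second readers wait. Then the second readers follow while all first readers wait. The waiting readers display every letter of $x$, so the displayed set is $\mathrm{Fut}_0$ throughout.

*Phase 3.* For $i=0,1,\dots,r$, both readers of $c$ are at $\max(i,\beta_c)$. All readers are at positions $\ge i$, so they display a subset of $\mathrm{Fut}_i$. If $c\in\mathrm{Fut}_i$, then $\beta_c\ge i$, so $c$ is displayed. The displayed set is therefore $\mathrm{Fut}_i$.

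*Phase 4.* Repeat the following forever. The first reader of each recurrent $c$ walks to a later occurrence of $c$ while the second waits, and then the second joins it. The readers of nonrecurrent letters advance at every step. All readers are at positions $\ge r$, and each recurrent letter has a waiting reader. Hence exactly the recurrent letters are displayed.

All readers are unbounded, and the displayed sets run through $S_1,\dots,S_\ell$ in order. Pausing all readers prolongs the current set. We can thus give each of $S_1,\dots,S_{\ell-1}$ any sufficiently large duration $D$. ∎

### B.2 Proof of Lemma 3.2

Let $P=P(\mathcal A)$. For a network $H$, let $x(H)=x_0x_1\cdots$, where $x_t$ is the message of its point after $t$ synchronous steps.

**Part 1.** Suppose that $H$ and $H'$ agree on membership in $P$, and that $x(H)$ and $x(H')$ have the same profile. It suffices to show $H\approx_P H'$. The trivial context does not separate them. Let $K$ be any other context, and let $w$ be the node that receives the edge from its hole.

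Apply Lemma 3.1 to both words with a common $D$. Build $\widehat G$ from $K$ by attaching to $w$ one copy of $H$ for each reader of $x=x(H)$. Duplicating a predecessor preserves $\sim$, so $\widehat G\sim K[H]$.

Define a timing of $\widehat G$ as follows. All nodes are always active, as are all edges other than those from the copies to $w$. The edge belonging to reader $p$ is active at step $t+1$ exactly when

- $x_{p(t+1)}\ne x_{p(t)}$, or
- $x$ is constant from position $p(t)$ on.

The copies of $H$ receive no edges from outside, so they run synchronously. We claim that after step $t$, the queue belonging to $p$ is
$$x_{p(t)}x_{p(t)+1}\cdots x_t,$$
with consecutive repetitions merged. This holds at $t=0$. Step $t+1$ first appends $x_{t+1}$, unless it repeats the last entry. In the first case above, the queue then has at least two entries, because $p(t+1)\le t+1$. Dropping the front gives the claimed queue. In the second case, the queue has one entry and activation has no effect. Otherwise the edge is inactive and $x_{p(t+1)}=x_{p(t)}$, so the claim again persists.

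Since $p$ is unbounded, its edge is active infinitely often. The timing is lossless because every node is always active. At step $t+1$, the copies contribute to the input of $w$ exactly the set displayed at time $t$.

Build $\widehat G'$ and its timing from $H'$ in the same way. The displayed sets agree at all times, so the nodes of $K$ have identical states in the two runs. The runs thus have the same verdict. Lossless asynchrony and $\sim$-invariance give
$$K[H]\in P\iff\widehat G\in P\iff\widehat G'\in P\iff K[H']\in P.$$

**Part 2.** Suppose that a message $c$ is recurrent in both $x(H)$ and $x(H')$. Let $K$ be a nontrivial context, with $w$ as above. In $K[H]$, activate all of $H$ and its edge to $w$ at every step. After step $t$, that edge holds only $x_t$. Activate all remaining nodes and edges at step $t+1$ exactly when $x_t=c$, which happens infinitely often.

Apart from pauses, $K$ then runs synchronously with the constant message $c$ arriving from its hole. The same holds for $K[H']$. By asynchrony, no nontrivial context separates $H$ from $H'$. Hence one recurrent message and the membership bit determine the $\approx_P$-class. ∎

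## C Main Theorem

### C.1 Proof of Proposition 4.1

Let $\mathcal T$ be the set of $\approx_P$-classes. Contexts preserve $\sim$ and $P$ is $\sim$-invariant, so $\sim$ refines $\approx_P$.

Contexts compose. Replacing one argument of $a[H_1,\dots,H_d]$ by an $\approx_P$-equivalent network therefore preserves its class. Adding or removing a repeated argument also preserves the class, since it preserves $\sim$. So there is a map $f:\Sigma\times2^{\mathcal T}\to\mathcal T$ such that $a[H_1,\dots,H_d]$ has class $f(a,Y)$, where $Y$ is the set of classes of the $H_i$.

If $v$ has predecessors $u_1,\dots,u_d$, then
$$(G,v)\sim\lambda(v)[(G,u_1),\dots,(G,u_d)].$$
Thus $f$ also gives the class of any network from its label and the classes of its predecessors.

Consider the system
$$X_0=\bigwedge_{\tau\in\mathcal T,\ \tau\cap P=\emptyset}X_\tau,\qquad
X_\tau=\bigwedge_{(a,Y):\,f(a,Y)=\tau}\Big(\neg a\ \vee\ \bigvee_{\sigma\in Y}\Box X_\sigma\ \vee\ \Diamond\bigwedge_{\sigma\in Y}X_\sigma\Big).\tag{1}$$
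Fix $G$, and let $X^n_\tau$ be the $n$-th iterate starting from empty sets. Let $C_n(v)$ be the set of classes that contain a network $\sim_n$-equivalent to $(G,v)$. We claim that
$$v\notin X_\tau^n\iff\tau\in C_n(v).$$

For $n=0$, both sides always hold. Assume the claim for $n$. By (1), $v\notin X_\tau^{n+1}$ exactly when some $Y$ with $f(\lambda(v),Y)=\tau$ satisfies two conditions:

- every $\sigma\in Y$ belongs to $C_n(u)$ for some predecessor $u$ of $v$;
- $Y\cap C_n(u)\neq\emptyset$ for every predecessor $u$ of $v$.

Given such a $Y$, choose for each predecessor $u$ and each $\sigma\in Y\cap C_n(u)$ a network of class $\sigma$ that is $\sim_n$-equivalent to $(G,u)$. Attach all these networks to a new point labeled $\lambda(v)$. The result has class $\tau$ by the first condition. It is $\sim_{n+1}$-equivalent to $(G,v)$ by the second. Conversely, if a network of class $\tau$ is $\sim_{n+1}$-equivalent to $(G,v)$, then the classes of its point's predecessors form such a $Y$. This proves the claim.

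It follows that $v$ lies in $X_0$ in the least solution exactly when, for some $n$, every network $\sim_n$-equivalent to $(G,v)$ lies in $P$. Since $P$ is open, this is equivalent to $(G,v)\in P$. ∎

### C.2 Proof of Theorem 4.1

Lemma 3.2 and the openness of $P(\mathcal A)$ give (1)⇒(2). Proposition 4.1 gives (2)⇒(3).

The implication (3)⇒(4) is Proposition 2.1, whose proof we recall. A node stores its label and a set of variables, initially empty. When active, it adds each variable whose right side is true according to its own state and the states it receives. It accepts when it holds $X_0$. By monotonicity and induction on time, every variable it holds is true at that node in the least solution. Since all nodes and edges are active infinitely often, each stage of the fixpoint iteration is eventually reached. The verdict is thus correct under every timing. Each state change adds a variable, which bounds the height.

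The implication (4)⇒(1) is immediate. Composing the bounds along this cycle gives the stated heights.

Least fixpoints are MSO-definable, so (2) and (3) give (5). Conversely, let $P$ be defined in MSO with quantifier rank $r$, treating the point as a unary predicate. Applying a context amounts to disjoint union with a fixed structure followed by a quantifier-free redefinition. Hence rank-$r$ equivalence refines $\approx_P$. This gives (5)⇒(2).

It remains to prove effectiveness. List all systems of the form (1) obtained from a set $\mathcal T$ of size at most $2(m+1)^{2m}$, an arbitrary table $f$, and an arbitrary set of rejecting classes. Up to renaming, the list is finite, and one member defines $P(\mathcal A)$.

While the list has two inequivalent members, find a finite network on which they differ. This is possible by decidability and the finite model property of the μ-calculus. Compute the synchronous verdict of $\mathcal A$ on that network, which has only finitely many synchronous configurations. Discard the member that is wrong. A correct member is never discarded, so when the process stops, all remaining members are correct. Apply Proposition 2.1 to one of them. ∎

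### C.3 Dependence on the message alphabet

**Proposition C.1.** *Let $m\ge2$.*

1. *Some asynchronous algorithm with $m$ messages has no equivalent asynchronous automaton of height less than $m-1$.*
2. *Some lossless-asynchronous algorithm with $m$ messages has a property of index at least $2^{m-1}-1$.*

*Proof.* For the first part, use $1,\dots,m$ as both labels and messages. Each node sends the largest label it knows, including its own. It accepts on receiving a message at least as large as its own label. This algorithm is asynchronous. Let $\mathcal B$ be an equivalent quasi-acyclic asynchronous automaton.

We construct networks $H_1,\dots,H_m$ in which each node has one predecessor, so that reading labels backward from the point gives an infinite word. The word of $H_1$ is $1^\omega$. Let $q_j$ be the final state of the point in the synchronous run on $H_j$. The word of $H_{j+1}$ is a prefix of that of $H_j$, followed by $j+1$ and then $1^\omega$. Choose the prefix long enough that the point's run is unchanged until it has settled in $q_j$. Then the point of $H_m$ visits all of $q_1,\dots,q_m$.

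For $i<j$, the network $j[H_j]$ is accepted and $j[H_i]$ is not. By Part 2 of Appendix B.2, $q_i\ne q_j$. So $\mathcal B$ has height at least $m-1$.

For the second part, use $m-1$ labels, and let the messages be the labels and an initial blank. Each node announces every label it knows once, one per activation. It accepts on receiving its own label. Under every lossless timing, it receives exactly the labels of the nodes with a nonempty path to it. The contexts $a[\,\cdot\,]$ therefore separate any two directed paths, pointed at their last nodes, that use different sets of labels. ∎

## D Deciding Asynchrony

### D.1 Undecidability in general

Let $W$ be an NW-deterministic tile set. Let $g(d,c)$ be the tile that fits left neighbor $d$ and upper neighbor $c$, if there is one. Index the cells by column $i$ and antidiagonal $t$. A tiling is then a map $e:\mathbb Z^2\to W$ with
$$e(i,t+1)=g\big(e(i-1,t),e(i,t)\big).\tag{2}$$

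Define an automaton $\mathcal A_W$ with labels $W$ and states $(W\times\mathbb Z_2)\cup\{\top\}$. A node labeled $c$ starts in $(c,0)$. Whenever $g(d,c)$ is defined, set
$$\delta\big((c,b),\{(d,b)\}\big)=(g(d,c),\,b+1).$$
All other transitions lead to $\top$, which is the only accepting state.

**A periodic tiling gives conflicting runs.** Suppose that $e$ is doubly periodic. Then it has a period $(n,0)$ with $n\ge1$. Label a directed $n$-cycle by the tiles $e(i,0)$. The synchronous run follows (2) and rejects. If the point is instead activated twice before any edge is active, it reads the wrong bit the second time and accepts. Continuing synchronously makes this a lossless timing. So $\mathcal A_W$ is not lossless-asynchronous.

**A rejecting run gives a periodic tiling.** Take a rejecting run under any timing, and call a node *live* if it never enters $\top$. The point is live. A live node has a predecessor, since empty input leads to $\top$. All its predecessors are live, since a message $\top$ would eventually stay at the front of its queue. The network is finite, so it has a directed cycle of live nodes $v_i$, $i\in\mathbb Z_n$, with edges $v_{i-1}v_i$.

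After $j$ activations, $v_i$ is in a state $(c_i(j),\,j\bmod 2)$. In particular, every activation sends a new message. At activation $j+1$, let $v_i$ read the state that $v_{i-1}$ had after $p_i(j)$ activations. The function $p_i$ is nondecreasing and $p_i(j)\equiv j\pmod 2$, so it is strictly increasing. Thus $p_i(j)-j$ is nonnegative and nondecreasing.

We claim that $p_i(j)-j<n$. Since $p_i(s)\ge s$ for all $i$ and $s$, activation $s+1$ of any node of the cycle comes strictly after activation $s$ of its predecessor. Suppose that $p_i(j)\ge j+n$. Then activation $j+1$ of $v_i$ comes strictly after activation $j+n$ of $v_{i-1}$. Going back another $n-1$ edges, it comes strictly after activation $j+1$ of $v_i$ itself, which is impossible.

Hence there are $J$ and constants $d_i$ such that, for all $j\ge J$,
$$c_i(j+1)=g\big(c_{i-1}(j+d_i),c_i(j)\big).$$
Extend $c_i$ and $d_i$ periodically to $i\in\mathbb Z$. Define $\Delta_0=0$ and $\Delta_i-\Delta_{i-1}=d_i$, and put $e(i,t)=c_i(t-\Delta_i)$ for $t\ge J+\Delta_i$. On this region, $e$ satisfies (2) and has period $(n,\Delta_n)$.

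The translates $e(i,t+s)$ cover any given finite part of the plane once $s$ is large. By compactness, there is a tiling of the whole plane with period $(n,\Delta_n)$. Hence there is a doubly periodic tiling.

**Conclusion.** If $W$ has no doubly periodic tiling, every run accepts, and $\mathcal A_W$ is asynchronous. Otherwise, $\mathcal A_W$ is not even lossless-asynchronous. The theorem of Mazoyer and Rapaport gives Theorem 4.2(1). ∎

### D.2 Decidability for quasi-acyclic automata

Fix a quasi-acyclic automaton. We treat both questions together. For lossless asynchrony, all steps below must obey the lossless rule.

**Traces and types.** In a run, a node $v$ passes through a *trace* $\sigma_v=q_1\cdots q_r$ of distinct states. The *event* $(v,j)$ is the step at which it enters $q_j$, with $(v,1)$ at time $0$. The *position* of an edge $uv$ is the index in $\sigma_u$ of its front entry. The *type* of the edge is
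$$(\sigma_u;\ p_2,p_2',\dots,p_r,p_r'),$$
where $p_j$ and $p'_j$ are its positions just before and just after $(v,j)$. There are finitely many possible traces and types.

**Local feasibility.** Consider a single node with finitely many incoming edges, each assigned a type. Preload each queue with the entire trace named in its type. A *local schedule* for $\sigma=q_1\cdots q_r$ is a finite sequence of steps of this node and these edges such that:

- the node starts in $q_1$ and has trace $\sigma$;
- each edge has the positions prescribed by its type, and each activation of it advances its position;
- each edge ends at its last position, and $\delta(q_r,S)=q_r$ for the final set $S$ of fronts.

Call $(\sigma,Y)$ *feasible* if some family of edges whose set of types is $Y$ has a local schedule for $\sigma$. Further edges of these types can always be added, by letting each imitate an existing edge.

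Feasibility is decidable. Record only the node's state and the set of occupied pairs (type, position). A step replaces each occupied pair $(y,p)$ by itself, by $(y,p+1)$, or by both. All the requirements, including the lossless rule, can be checked on such steps. This gives a reachability problem in a finite graph. Every local schedule projects to a path in that graph. Conversely, a path of length $s$ is realized by starting with $2^s$ edges of each type and splitting a group as evenly as possible whenever the path requires it.

**Certificates.** A *certificate* on $G$ assigns to each node $v$ a trace $\sigma_v$ starting with $\iota(\lambda(v))$. It assigns to each edge $uv$ a nonempty set $Y_{uv}$ of types with first entry $\sigma_u$. It must satisfy two conditions.

(i) Each pair $(\sigma_v,\bigcup_uY_{uv})$ is feasible.

(ii) The following graph on events has no cycle containing a strict arc. For $j\ge2$, there is a strict arc from $(v,j)$ to $(v,j-1)$. For each type in $Y_{uv}$, there is a strict arc from $(v,j)$ to $(u,p_j)$ and a weak arc from $(v,j)$ to $(u,p'_j)$.

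Every run gives a certificate with the same traces. The run eventually stabilizes, and deleting ineffective edge activations gives local schedules. Event times decrease along strict arcs and do not increase along weak arcs, which gives (ii).

Conversely, a certificate on $G$ gives a run with the same traces on a $\sim$-equivalent network. Replace each node by $R$ copies and each edge by all $R^2$ edges between the corresponding copies. For large $R$, each copy of $v$ can assign types in $Y_{uv}$ to its edges from copies of $u$, using every type often enough to have a local schedule.

Let the *rank* of an event be the largest number of strict arcs on a path from it. Ranks are finite by (ii), and each node has at most one event of each rank. For $s=1,2,\dots$, do the following at all copies:

1. For every event $(v,j)$ of rank $s$, execute the steps of the local schedule that lie strictly between $(v,j-1)$ and $(v,j)$.
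2. Execute the steps of all events of rank $s$ simultaneously.

In the first part, edges advance at most to position $p_j$, which was sent at a smaller rank. In the second part, they reach position $p_j'$, which was sent earlier or is appended in the same step. The actual queues therefore show the same fronts as the preloaded ones. After the last rank, finish all local schedules, and then activate everything forever. No state changes again, so this is the required run.

**The decision procedure.** We claim that the automaton fails to be (lossless-)asynchronous exactly when some network has two certificates, of which just one has an accepting state in the point's trace. Conflicting runs give such certificates. Conversely, such certificates give an accepting run and a rejecting run on two $\sim$-equivalent networks. These networks have the same synchronous verdict, so one of the runs conflicts with it.

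The existence of the two certificates can be expressed in the modal μ-calculus. Use propositions for a node's label and its two traces. Use one backward modality for each pair of nonempty sets of types. Compatibility of types with traces, the initial states, condition (i), and the disagreement at the point are all modal conditions.

On a finite graph, condition (ii) says that every path of events has only finitely many strict arcs. This is a simultaneous fixpoint $\mu\vec Z.\nu\vec Z'$, with one component for each event index $j$. The $j$-th component requires the corresponding component of $\vec Z$ at the target of each strict arc, and that of $\vec Z'$ at the target of each weak arc. A further greatest fixpoint imposes the certificate conditions at all nodes with a path to the point.

A network with two conflicting certificates satisfies this formula. If the formula is satisfiable, it has a finite model. Restrict that model to the nodes with a path to the point, and merge parallel edges by taking unions of their sets of types. The result is a network with two conflicting certificates. Since satisfiability is decidable, Theorem 4.2(2) follows. ∎

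## E Counting

### E.1 Proof of Theorem 4.3(1)

Define $\simeq_n$ like $\sim_n$, but require the predecessors to realize the same *multiset* of classes. The property $P$ of a counting algorithm is open with respect to $\simeq_n$. Part 2 of Appendix B.2 uses no duplication, so $P$ has index $N\le2m$. Let $\mathcal T$ be its set of classes.

As in Appendix C.1, the class of a network is a symmetric function $f(a;\tau_1,\dots,\tau_d)$ of its label and its predecessors' classes. This function depends only on multiplicities capped at $k$. To see this, use one representative for each class. In any context, $k$ identical predecessors and more than $k$ produce the same synchronous behavior at their receiver.

For sets $C_i\subseteq\mathcal T$, put
$$\Phi(a;C_1,\dots,C_d)=\{f(a;\tau_1,\dots,\tau_d):\tau_i\in C_i\}.$$
This depends only on the multiplicities of the sets $C_i$, capped at $kN$. Indeed, if a set occurs at least $kN$ times, any selection chooses some class from it at least $k$ times. One more occurrence can then be added without changing $f$. If it occurs more than $kN$ times, some class is chosen more than $k$ times, and one occurrence can be removed.

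Let $C_n(v)$ be the set of classes of networks $\simeq_n$-equivalent to $(G,v)$. Then $C_0(v)=\mathcal T$. Choosing one network for each predecessor $u_i$ gives
$$C_{n+1}(v)=\Phi\big(\lambda(v);C_n(u_1),\dots,C_n(u_d)\big).$$

The new automaton stores its label and a set $C$, initially $\mathcal T$. When active, it intersects $C$ with the value of $\Phi$ on the sets it receives. It accepts when $C$ contains no rejecting class. Its height is at most $N$.

Under any timing, the true class of $(G,v)$ stays in $C$, by induction on time. So the automaton accepts only networks in $P$. Since $\Phi$ is monotone and everything is active infinitely often, for each $n$ we eventually have $C\subseteq C_n(v)$. By openness, the automaton accepts every network in $P$. ∎

### E.2 Proof of Theorem 4.3(2)

Use labels $a$ and $b$. Each state has a signal in $\{\mathsf{wait},0,1,\mathsf{end}\}$, initially $\mathsf{wait}$. A node *ticks* by changing its signal to $0$ or $1$, alternating between the two. It remembers the last signal it read, so it can recognize a new tick. A $2$-counting node can tell whether it has zero, one or several predecessors. It behaves as follows.

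- With several predecessors, it waits forever.
- With no predecessor, it signals $\mathsf{end}$.
- With one predecessor and label $a$, it ticks once for each tick it reads. After reading $\mathsf{end}$, it ticks once more and then signals $\mathsf{end}$.
- With one predecessor and label $b$, it ticks once for each tick it reads except the first. After reading $\mathsf{end}$, it signals $\mathsf{end}$.

A node accepts if it signals $\mathsf{end}$ without having ticked. Finitely many states suffice.

Follow unique predecessors backward from the point. If this chain enters a cycle or meets a node with several predecessors, the point waits forever. Otherwise the chain starts at a node with no predecessor. Under a lossless timing every tick is read, so the number of ticks along the chain is determined by the labels. It starts at zero, increases by one at each later $a$, and decreases by one at each later $b$ unless it is zero. The automaton is therefore lossless-asynchronous.

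A source followed by a path labeled $a^ib^j$ is accepted exactly when $j\ge i$. The paths labeled $a^i$ are thus pairwise separated by contexts, and the property has infinite index.

On the other hand, every quasi-acyclic lossless-asynchronous counting automaton has a property of finite index. After consecutive repetitions are merged, its words $x(H)$ take only finitely many forms $c_1\cdots c_\ell$. A single reader can display each of $c_1,\dots,c_{\ell-1}$ for any sufficiently large duration $D$, and then display $c_\ell$ forever. Part 1 of Appendix B.2 then applies with one copy of $H$. It shows that this form and the membership bit determine the class of $H$. ∎
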